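# Extremal entropy and density of maximal independent sets in graphs without short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph on $N$ vertices has at most $(N/M)^M$ maximal independent sets of size $M$, and disjoint cliques attain this bound. We prove that a graph without 4-cycles has at most $C_\varepsilon^M(N/M)^{(4/5+\varepsilon)M}$ of them, for every $M$ and every $\varepsilon>0$. No condition on the girth can bring the exponent below $1/2$. We also determine, asymptotically in the maximum degree $K$, the least mean density of a maximal independent set drawn at a fixed chemical potential $\mu$ in a graph of girth at least 7. It is $\ln K/K$ for $\mu<0$, $\log_2K/(2K)$ for the uniform measure $\mu=0$, and $1/K$ for $\mu>0$. If only triangles are excluded, the value at $\mu=0$ falls to $2/K$. Finally, to leading order for large $K$, random regular graphs have the least entropy of maximal independent sets among $K$-regular graphs of girth at least 5.

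## I. Introduction

Packing and covering are two of the basic constraints that can be placed on the vertices of a graph, and a *maximal independent set* (mIS) satisfies both. No two of its vertices are adjacent, and every other vertex has a neighbor in it. For the packing constraint alone, the effect of excluding short cycles has been studied in detail. Less is known once maximality is imposed, because vertices can then no longer be added or removed one at a time.

Dall'Asta, Pin and Ramezanpour [1] used the cavity method to compute the entropy of mISs in random graphs as a function of their density. They set their results beside Byskov's bound [2], which holds for all graphs. The cavity method rests on the absence of short cycles, whereas the graphs attaining Byskov's bound are unions of cliques. This raises two questions. How far can the general bound be improved when short cycles are absent? And how far from the random graph values can a locally tree-like graph be?

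Let $\mathcal N_M$ be the number of mISs of size $M$ in a graph $G$ on $N$ vertices. As in [1], we give a mIS $I$ the weight $e^{-\mu|I|}$ and write
$$Z(\mu)=\sum_M\mathcal N_Me^{-\mu M},\qquad \rho_\mu=\frac{\mathbb E_\mu|I|}{N},\qquad s=\frac{\ln Z(0)}{N}.$$
Thus $\rho_0$ is the mean density of a uniformly chosen mIS, and $s$ is the total entropy per vertex. The *girth* is the length of a shortest cycle, and $\partial v$ is the set of neighbors of $v$. In asymptotic statements $\mu$ and the girth bound stay fixed while $K\to\infty$.

Our main result is that excluding 4-cycles lowers the exponent in Byskov's bound from $1$ to a value between $1/2$ and $4/5$, at every size $M$. We also find the least possible value of $\rho_\mu$ at large maximum degree and girth at least 7. Random regular graphs are asymptotically extremal for every $\mu<0$, but at $\mu=0$ an irregular bipartite graph has a density about 28% lower.

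Section II reviews earlier work. Sections III, IV and V treat the entropy, the density and regular graphs, and Section VI lists what remains open. All proofs are in Appendices A–D, and none uses the cavity method.

## II. Related work and known results

### A. Computer science and graph theory

Byskov's bound [2] implies $\mathcal N_M\le(N/M)^M$. For triangle-free graphs, Hujter and Tuza [3] bounded the total number of mISs by $2^{N/2}$. He, Nie and Spiro [4] studied $\mathcal N_M$ in clique-free graphs for fixed $M$, and found its order in triangle-free graphs when $M\le4$. Hartel, Picasarri-Arrieta and Rautenbach [5] improved Byskov's bound near $M=N/k$ for graphs of maximum degree below $k$ with no $k$-clique. In a bipartite graph a mIS is determined by its smaller side, which gives the exponent $1/2$ at once. We know of no earlier bound that lowers the exponent for all graphs without 4-cycles.

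For independent sets that need not be maximal, Davies, Jenssen, Perkins and Roberts [6] proved that triangle-free graphs of maximum degree $K$ have mean density at least $(1-o(1))\ln K/K$ and entropy at least $(1/2-o(1))\ln^2K/K$; see also [7]. Our density bound for $\mu<0$ is a short deduction from their work. The corresponding statements for uniformly chosen mISs are false, as we shall see.

Our use of conditioning outside a small ball follows Shearer [8], Alon [9] and [6]. Describing an independent set through a shrinking set of candidates goes back to Kleitman and Winston [10], and revealing variables in random order to Radhakrishnan [11]. Harutyunyan, Horn and Verstraete [12] used a semi-random construction to find one small mIS in a regular graph of girth 5; see also [13]. Appendix D estimates the entropy of a construction of that type.

### B. Economics and game theory

The mISs of a network are the pure Nash equilibria of the best-shot public goods game [14, 15]. In this setting $\mathcal N_M$ counts equilibria with $M$ contributors, and $\rho_0$ is the fraction of contributors averaged over all pure equilibria.

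### C. Physics

Revealing some of the variables of a random configuration weakens the pair correlations among the others. This principle, known as pinning, is due to Montanari [16] and to Raghavendra and Tan [17]. Kozma and Samotij [18] used a related argument to justify mean-field formulas for lower tails. Here we must pass from pairs to entire neighborhoods of unbounded size, with an error that is a power of the density.

## III. Entropy: improving the general bound

Our first result needs no bound on the degrees and allows triangles. Graphs without 4-cycles are the case $r=1$.

**Proposition 1.** *For every $\varepsilon>0$ and $r\ge1$ there is a constant $C$ with the following property. If any two vertices of $G$ have at most $r$ common neighbors, then for all $1\le M\le N$,*
$$\mathcal N_M\le C^M\left(\frac NM\right)^{(4/5+\varepsilon)M}.$$

The proof (Appendix A) reveals a random half of a random mIS. After this, pair correlations are small in total. Each pair lies in at most $r$ neighborhoods, so the unrevealed vertices in most neighborhoods behave as if they were independent.

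Independent vertices of small marginal cover inefficiently. A vertex that relies on them must expect logarithmically many occupied neighbors, and then it has most likely been excluded by the revealed half. Vertices of large marginal are cheap to reveal. Once this is done, only about $M(N/M)^{3/4}$ candidates remain for the second half. The exponent $4/5$ is the solution of $\theta=\frac12+\frac12\cdot\frac34\,\theta$.

When the density is the one selected by the Gibbs measure with $\mu\le0$, the constant can be improved.

**Proposition 2.**

*A) For every $\mu<0$ and $\varepsilon>0$ there is a constant $C$ such that every triangle-free graph satisfies*
$$s\le\left(\tfrac12+\varepsilon\right)\rho_\mu\ln(1/\rho_\mu)+C\rho_\mu .$$

*B) Every graph of girth at least 7 satisfies*
$$s\le\theta_0\,\rho_0\ln(1/\rho_0)+3\rho_0,\qquad\theta_0=2-\frac1{\ln2}=0.5573\ldots$$

By Proposition 5 below, none of the three constants can be replaced by one smaller than $1/2$, whatever the girth. In particular part A is sharp.

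## IV. Density: sharp lower bounds

Let $\rho^*(K,g,\mu)$ be the infimum of $\rho_\mu$ over graphs of maximum degree at most $K$ and girth at least $g$.

**Proposition 3.**

*A) If $\mu<0$ and $g\ge4$, then $\rho^*(K,g,\mu)\sim\ln K/K$.*

*B) If $g\ge7$, then $\rho^*(K,g,0)\sim\log_2K/(2K)$. Moreover, every graph of girth at least 7 and maximum degree at most $K$ satisfies $\rho_0\ge4^{-K\rho_0}$.*

*C) For $K\ge2$, we have $2/(K+4)\le\rho^*(K,4,0)\le2/(K+3)$.*

*D) If $\mu>0$ and $g\ge4$, then $\rho^*(K,g,\mu)\sim1/K$.*

| | $\mu<0$ | $\mu=0$ | $\mu>0$ |
|---|---|---|---|
| Least value, no triangles | $\ln K/K$ | $2/K$ | $1/K$ |
| Least value, girth at least 7 | $\ln K/K$ | $0.7213\ldots\,\ln K/K$ | $1/K$ |
| Random regular graphs (Proposition 5) | $\ln K/K$ | $\ln K/K$ | $\ln K/K$ |

*Table I. Mean density at large maximum degree $K$.*

The uniform measure is therefore a borderline case. Any fixed bias towards large sets gives the same lower bound as for ordinary independent sets. Any fixed bias towards small sets removes the logarithm. At $\mu=0$ the answer depends on which cycles are excluded.

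The extremal graphs in part B consist of hubs of degree $K$ and peripheral vertices of degree about $\log_2K$. About half of the hubs are occupied, and this covers almost all the peripheral vertices.

The example in part C is the *crown*, a complete bipartite graph with $K+1$ vertices on each side from which a perfect matching has been removed.

## V. Regular graphs

The crown is $K$-regular and triangle-free, and it has only $K+3$ mISs. Its entropy is therefore of order $\ln K/K$. Excluding 4-cycles as well forces another factor $\ln K$.

**Proposition 4.** *Fix $\mu\in\mathbb R$. Every $K$-regular graph of girth at least 5 satisfies*
$$\frac{\ln Z(\mu)}N\ge\left(\frac12-o(1)\right)\frac{\ln^2K}{K},\qquad \rho_\mu\ge\left(\frac58-o(1)\right)\frac{\ln K}K .$$
*If the girth is at least 7, then $\rho_0\ge\left(\frac1{2\theta_0}-o(1)\right)\ln K/K$, where $1/(2\theta_0)=0.897\ldots$*

So the values in Proposition 3B, and in 3D at girth at least 5, cannot be reached by regular graphs. The bound on $Z(\mu)$ is attained by the random regular graphs studied in [1].

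**Proposition 5.** *Fix $\mu\in\mathbb R$ and $g\ge5$. Take a random $K$-regular graph conditioned to have girth at least $g$. With probability tending to 1 as $N\to\infty$, and with relative errors tending to 0 as $K\to\infty$,*
$$\frac{\ln Z(\mu)}N\sim s\sim\frac{\ln^2K}{2K},\qquad\rho_\mu\sim\frac{\ln K}K,$$
*and $\ln\mathcal N_M\sim\frac12M\ln(N/M)$ for some $M\sim N\ln K/K$.*

## VI. Conclusions and outlook

Excluding 4-cycles improves Byskov's bound by a power, and no girth condition improves it by more than a square root. At large degree, random regular graphs have the least entropy among regular graphs of girth at least 5. They also have the least density among triangle-free graphs of the same maximum degree when $\mu<0$, but not when $\mu\ge0$.

Some gaps remain. We do not know whether $4/5$ and $\theta_0$ can be lowered to $1/2$. If they can, the constants $5/8$ and $0.897$ in Proposition 4 both become $1$. We have also not determined $\rho^*(K,g,0)$ for $g=5$ or $6$, where cycles couple the branches around a vertex.

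## Appendix A: Proof of Proposition 1

We write $H$ for Shannon entropy with natural logarithms. If $X\subseteq Y$ are random sets of vertices with $\mathbb E|X|\le x\le y$ and $\mathbb E|Y|\le y$, then
$$H(X\mid Y)\le x\ln(ey/x).\tag{1}$$
This follows from subadditivity, the bound $p\ln(e/p)$ on the entropy of a Bernoulli variable, and Jensen's inequality.

Put $R=N/M$ and $L=\ln R$, and assume $L\ge4$ and $\mathcal N_M>0$. Let $I$ be a uniformly random mIS of size $M$, and let $\sigma_v$ be the indicator of $v\in I$. For a set $T$ contained in such a mIS, and for $S$ disjoint from $T$, write
$$q_S(T)=\mathbb P(S\subseteq I\mid T\subseteq I).$$
We write $q_v$ and $q_{vw}$ when $S$ has one or two elements, and omit terms in which a conditioning event has probability zero.

Let $T_t$ contain each vertex of $I$ independently with probability $t$. Then
$$\mathbb P(T_t=T)=t^{|T|}(1-t)^{M-|T|}\,\mathbb P(T\subseteq I).\tag{2}$$
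Since $|I|$ is fixed, conditioning $I$ on $T_t=T$ is the same as conditioning it on $T\subseteq I$.

Define
$$J(T)=\sum_{\{v,w\}}\left(\sqrt{q_{vw}}-\sqrt{q_vq_w}\right)^2,$$
where the sum is over pairs of distinct vertices outside $T$. Let $J_u(T)$ be the part of this sum with $v,w\in\partial u$. The hypothesis on $G$ gives $\sum_uJ_u\le rJ$.

**Lemma 6.** *There is $t\in[\frac12,\frac12+\frac1L]$ with $\mathbb EJ(T_t)\le ML^2$.*

**Proof.** Let $\Phi(T)=\sum_{w\notin T}q_w\ln(e/q_w)$ and $m=M-|T|=\sum_{w\notin T}q_w$. Then $\Phi(T)\ge m$. Differentiating with $I$ fixed and then averaging gives
$$\frac d{dt}\mathbb E\Phi(T_t)=\frac1{1-t}\,\mathbb E\sum_{v\notin T_t}q_v\,[\Phi(T_t+v)-\Phi(T_t)].$$
We have $q_w(T+v)=q_{vw}/q_v$ and $\sum_{v\ne w}q_{vw}=(m-1)q_w$. Hence the inner sum equals
$$-\Phi(T)-\sum_{v\ne w}q_{vw}\ln\frac{q_{vw}}{q_vq_w},$$
where the pairs are now ordered.

Use $a\ln(a/b)\ge a-b+(\sqrt a-\sqrt b)^2$ and $\sum_{v\ne w}(q_{vw}-q_vq_w)\ge-m$. The inner sum is then at most $-\Phi+m-2J\le-2J$. Therefore
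$$\int_0^1\mathbb EJ(T_t)\,dt\le\tfrac12\Phi(\emptyset)\le\tfrac12M(L+1)\le ML,$$
and the lemma follows. $\Box$

The next lemma passes from pairs to whole neighborhoods. Fix a vertex $u$. For $W\subseteq\partial u\setminus T$ put
$$\delta_u(T)=e^{-L}+J_u(T)+4L\sqrt{J_u(T)},\qquad \Delta(T,W)=\sum_{S\subseteq W}q_S(T)\,\delta_u(T\cup S).$$
For weights $\omega_v\in[0,1]$ put
$$F^\pm(T,W)=\mathbb E\Big[\prod_{v\in W}(1\pm\omega_v\sigma_v)\,\Big|\,T\subseteq I\Big],\qquad P^\pm(T,W)=\prod_{v\in W}\big(1\pm\omega_vq_v(T)\big).$$

**Lemma 7.** *For all $T$, $W$ and $\omega$,*
$$|F^--P^-|\le\Delta,\qquad\ln F^+\ge\min\{L,\ln P^+\}-\Delta .$$

**Proof.** We use induction on $|W|$, the empty case being trivial. Order $W$, and let $W_v$ consist of the elements after $v$. Grouping subsets by their first element gives
$$\begin{aligned}
F^\pm(T,W)&=1\pm\sum_v\omega_vq_v\,F^\pm(T+v,W_v),\\
P^\pm(T,W)&=1\pm\sum_v\omega_vq_v\,P^\pm(T,W_v),\\
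\Delta(T,W)&=\delta_u(T)+\sum_vq_v\,\Delta(T+v,W_v).
\end{aligned}\tag{3}$$

Let $e_v=\sum_{w\in W_v}\omega_w|q_w(T+v)-q_w(T)|$. Replacing $T$ by $T+v$ changes each of $P^-(T,W_v)$ and $\ln P^+(T,W_v)$ by at most $e_v$.

Suppose that $\sum_v\omega_vq_v\le2L$. The inequality $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz give
$$\sum_v\omega_vq_ve_v=\sum_{v<w}\omega_v\omega_w|q_{vw}-q_vq_w|\le J_u+4L\sqrt{J_u}.$$
By (3), in this case
$$\sum_v\omega_vq_v\,[e_v+\Delta(T+v,W_v)]\le\Delta(T,W)-e^{-L}.\tag{4}$$

*First inequality.* If $\sum\omega_vq_v\le L$, then (3), (4) and induction give $|F^--P^-|\le\Delta-e^{-L}$. Otherwise scale $\omega$ down until this sum equals $L$. The new weights have $P^-\le e^{-L}$, and hence $F^-\le\Delta$. Scaling down can only increase $F^-$ and $P^-$, so the original values both lie in $[0,\Delta]$.

*Second inequality.* If $\ln P^+>L$, scale $\omega$ down until $\ln P^+=L$. This can only decrease $F^+$. We may thus assume $\ln P^+\le L$, which implies $\sum\omega_vq_v\le2L$. The log-sum inequality applied to (3) gives
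$$\ln\frac{P^+(T,W)}{F^+(T,W)}\le\sum_v\omega_vq_v\,\frac{P^+(T,W_v)}{P^+(T,W)}\,\ln\frac{P^+(T,W_v)}{F^+(T+v,W_v)}.$$
Since $\ln P^+(T,W_v)\le L$, induction bounds the last logarithm by the nonnegative number $e_v+\Delta(T+v,W_v)$. The ratio in front of it is at most 1, so (4) completes the proof. $\Box$

Now take $t$ from Lemma 6 and let $T=T_t$. Define
$$\mathcal H=\{v\notin T:q_v(T)\ge1/L\},\qquad I_1=T\cup(I\cap\mathcal H).$$
Let $\mathcal C$ be the set of vertices that are not in $I_1$ and have no neighbor in $I_1$.

**Lemma 8.** $\mathbb E|\mathcal C|\le40\,rL^2MR^{3/4}$.

**Proof.** For quantities $x_u$ depending on $T$, write
$$\langle x\rangle=\mathbb E\sum_{u:\,T\cap\partial u=\emptyset}x_u .$$
By (2) and $t\ge1/2$, any disjoint sets $T'$ and $S$ satisfy
$$\mathbb P(T=T')\,q_S(T')=\Big(\frac{1-t}t\Big)^{|S|}\mathbb P(T=T'\cup S)\le\mathbb P(T=T'\cup S).$$
Every set splits uniquely into its parts inside and outside $\partial u$. So for nonnegative functions $f_u$,
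$$\Big\langle\sum_{S\subseteq\partial u}q_S(T)f_u(T\cup S)\Big\rangle\le\mathbb E\sum_uf_u(T).\tag{5}$$

Let $\Delta_u$, $F_u^\pm$ and $P_u^\pm$ refer to $W=\partial u$ and $\omega\equiv1$. Taking $f_u=1$ in (5) gives $\langle F^+\rangle\le N$. Taking $f_u=\delta_u$ and using Cauchy–Schwarz gives
$$\langle\Delta\rangle\le M+rML^2+4L\sqrt{N\,rML^2}\le B,\qquad B:=6rL^2M\sqrt R.$$
Exactly $M$ vertices have no neighbor in $I$, because $I$ is a mIS. Thus $\langle F^-\rangle=M$, and Lemma 7 gives $\langle P^-\rangle\le2B$.

Put
$$\pi_u=\prod_{v\in\partial u\cap\mathcal H}(1-q_v),\qquad y_u=\sum_{v\in\partial u\setminus\mathcal H}q_v .$$
Lemma 7, with $\omega$ the indicator of $\mathcal H$, gives $\mathbb E|\mathcal C|\le\langle\pi\rangle+B$. We split $\langle\pi\rangle$ into three parts.

- Vertices with $\Delta_u>1$ contribute at most $B$.
- If $y_u\le L/4$, then $P_u^-\ge\pi_ue^{-(1+1/L)y_u}\ge\frac12\pi_uR^{-1/4}$. These vertices contribute at most $4BR^{1/4}$.
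- If $y_u>L/4$ and $\Delta_u\le1$, then $\ln P_u^+\ge(1-1/L)y_u\ge(L-1)/4$. Lemma 7 gives $F_u^+\ge\frac14R^{1/4}$. These vertices contribute at most $4NR^{-1/4}$.

Adding the bounds proves the lemma. $\Box$

**Proof of Proposition 1.** We may assume $\varepsilon\le1/5$. Put $\theta=4/5+\varepsilon$ and fix $N_0$. Let $A\ge1$ be the least number such that
$$\ln\mathcal N_M\le b(N,M):=M\big(\theta\ln(N/M)+A\big)$$
for all $M\ge1$ and all graphs on at most $N_0$ vertices that satisfy the hypothesis. Set $b(n,0)=0$. The function $b(n,m)$ is concave, nondecreasing in $n$, and nondecreasing in $m$ for $m\le n$.

Consider such a graph with $L\ge4$. By (1), $H(T)\le M(L/2+3)$. Also
$$H(I\cap\mathcal H\mid T)\le\mathbb E\sum_{v\in\mathcal H}q_v\ln(e/q_v)\le M\ln(eL).$$

Given $T$ and $I\cap\mathcal H$, the set $I\setminus I_1$ is a mIS of the subgraph induced on $\mathcal C$. Its size $M'$ is known, and $\mathbb EM'\le M/2$. That subgraph also satisfies the hypothesis, so the remaining entropy is at most
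$$\mathbb E\,b(|\mathcal C|,M')\le b\big(40rL^2MR^{3/4},\,M/2\big).$$

Adding the three terms gives
$$\frac{\ln\mathcal N_M}M\le\Big(\frac12+\frac{3\theta}8\Big)L+O(\ln(rL))+\frac A2=\theta L-\frac{5\varepsilon}8L+O(\ln(rL))+\frac A2,$$
with an absolute implied constant. This is at most $\theta L+A/2$ when $L\ge L_0$, for some $L_0=L_0(\varepsilon,r)\ge4$.

For $L<L_0$ we have $\ln\mathcal N_M\le\ln\binom NM\le M(L_0+1)$. By minimality, $A\le\max\{A/2,\,L_0+1\}$. Hence $A\le L_0+1$, whatever $N_0$ is. $\Box$

## Appendix B: Proof of Proposition 2

For a random independent set, let $X_v$ be the number of its vertices in $\partial v$.

**Lemma 9.** *Let $S$ be a random independent set with $\mathbb E|S|=m>0$, and put $c(t)=\sum_v\mathbb E(1-t)^{X_v}$. Then*
$$H(S)\le m\int_0^1\ln\frac{e\,c(t)}m\,dt .$$

**Proof.** Assign the vertices of $S$ independently and uniformly to $k$ classes $S_1,\dots,S_k$. The joint entropy of the classes is $H(S)+m\ln k$. The class $S_{j+1}$ has mean size $m/k$. It lies among the vertices with no neighbor in $S_1\cup\dots\cup S_j$, whose mean number is $c(j/k)\ge m$. The chain rule and (1) give
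$$H(S)\le\frac mk\sum_{j=0}^{k-1}\ln\frac{e\,c(j/k)}m .$$
Let $k\to\infty$. $\Box$

**Proof of Proposition 2A.** Put $\varphi=e^{-\mu}>1$ and take $0<\lambda<\min\{1,\varphi-1\}$. Let $\Xi(\lambda)=\sum_S\lambda^{|S|}$, summed over all independent sets. Draw $S$ with probability $\lambda^{|S|}/\Xi(\lambda)$, and let $\alpha$ be its mean density.

Every independent set lies in a mIS, and $\sum_{S\subseteq I}(\varphi-1)^{|S|}=\varphi^{|I|}$. This gives the middle inequality in
$$\Xi(\lambda)\Big(\frac{\varphi-1}\lambda\Big)^{N\alpha}\le\Xi(\varphi-1)\le Z(\mu)\le\Xi(\lambda)\Big(\frac\varphi\lambda\Big)^{N\rho_\mu}.\tag{6}$$
The outer two follow from Jensen's inequality, using $\Xi(\lambda)\ge\sum_I\lambda^{|I|}$ on the right. Hence
$$\alpha\le\beta\rho_\mu,\qquad\beta=\frac{\ln(\varphi/\lambda)}{\ln((\varphi-1)/\lambda)}\longrightarrow1\quad\text{as }\lambda\to0.\tag{7}$$

Condition on $S$ outside $\{v\}\cup\partial v$, and let $Y$ count the neighbors of $v$ that have no neighbor in the conditioned part. Since there are no triangles, $v\in S$ has conditional probability $a=\lambda/(\lambda+(1+\lambda)^Y)$. With $\kappa=t/(1+\lambda)$, the conditional mean of $(1-t)^{X_v}$ is at most
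$$a+(1-\lambda\kappa)^Y\le a+(1+\lambda)^{-\kappa Y}\le a+(2a/\lambda)^\kappa\le(4/\lambda)\,a^\kappa .$$

Concavity gives $c(t)\le(4/\lambda)N\alpha^\kappa$. By Lemma 9,
$$\frac{H(S)}N\le\frac{1+\lambda}2\,\alpha\ln\frac1\alpha+\alpha\ln\frac{4e}\lambda .$$
The right side increases with $\alpha$ on $(0,2]$, so for small $\lambda$ we may replace $\alpha$ by $\beta\rho_\mu$.

Finally $\ln\Xi(\lambda)=H(S)+N\alpha\ln\lambda\le H(S)$. So (6) gives
$$s\le\frac{\ln Z(\mu)}N\le\frac{H(S)}N+\rho_\mu\ln\frac\varphi\lambda.$$
Choose $\lambda$ so small that $\beta(1+\lambda)/2\le1/2+\varepsilon$. $\Box$

**Lemma 10.** *Let $G$ have girth at least 7, and let $I$ be a uniformly random mIS. Condition on $I$ outside the ball of radius 2 around $v$, and let $a$ be the conditional probability that $v\in I$. With $\kappa(t)=-\log_2(1-t/2)$, the conditional means satisfy*
$$\mathbb EX_v\ge\tfrac12\log_2(1/a),\qquad\mathbb E(1-t)^{X_v}\le3a^{\kappa(t)}\quad(0\le t\le1).$$

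**Proof.** The ball induces a tree, and each vertex outside it has at most one neighbor in it. Classify the vertices $w$ at distance 2 from $v$ as follows.

- $w$ is *blocked* if it has an occupied neighbor outside the ball. Then $w\notin I$.
- $w$ is *forced* if it has an empty neighbor outside the ball which has no occupied neighbor outside the ball. Then $w\in I$.
- Otherwise $w$ is *free*. Then $w\in I$ exactly when its parent is not in $I$.

A neighbor $u$ of $v$ is accordingly of one of three kinds.

- If $u$ has a forced child, then $u\notin I$ and its branch is determined.
- If $u$ has a free child and no forced child, its branch has two states: either $u\in I$, or all its free children are in $I$. Let $Y$ be the number of such $u$.
- Otherwise $u\in I$ exactly when $v\notin I$. Let $Y'$ be the number of such $u$.

There is one completion with $v\in I$. There are $2^Y$ with $v\notin I$, except that one of them leaves $v$ uncovered when $Y'=0$ and must be discarded.

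If $Y'=0$, then $X_v$ is binomial with parameters $Y$ and $1/2$, and $a=2^{-Y}$. The two means are $Y/2$ and $(1-t/2)^Y=a^{\kappa(t)}$.

If $Y'\ge1$, then $a=1/(2^Y+1)\ge2^{-Y-1}$. Since $Y+2\le2^Y+1$,
$$\mathbb EX_v\ge(1-a)\Big(1+\frac Y2\Big)\ge\frac{Y+1}2\ge\frac12\log_2\frac1a .$$
Also $\mathbb E(1-t)^{X_v}\le a+(1-t/2)^Y\le a+(2a)^{\kappa(t)}\le3a^{\kappa(t)}$. $\Box$

**Proof of Proposition 2B.** Since $0\le\kappa(t)\le1$, Lemma 10 and concavity give $c(t)\le3N\rho_0^{\kappa(t)}$. Apply Lemma 9, using $\int_0^1\kappa(t)\,dt=1/\ln2-1$ and $\ln(3e)<3$. $\Box$

## Appendix C: Proof of Proposition 3

**Proof of part A.** Theorem 3 of [6] states that in a triangle-free graph of maximum degree $K$, the density $\alpha$ defined in Appendix B satisfies
$$\alpha\ge\frac\lambda{1+\lambda}\,\frac{\mathrm W(K\ln(1+\lambda))}{K\ln(1+\lambda)}.$$
Here $\mathrm W$ is the Lambert function, so $\mathrm W(x)\sim\ln x$. Combine this with (7), let $K\to\infty$, and then let $\lambda\to0$. This gives the lower bound. Proposition 5 gives the upper bound. $\Box$

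**Proof of part B.** Lemma 10 gives $a\ge4^{-\mathbb EX_v}$ for each conditioning. Average over the conditioning and over $v$, and use Jensen's inequality and $\sum_vX_v\le K|I|$. We obtain $\rho_0\ge4^{-K\rho_0}$, and hence $\rho_0\ge(1-o(1))\log_2K/(2K)$.

*The graph.* Let $K$ be large, and choose the integer $k$ so that $h=K2^{-k}$ lies in $[\sqrt{\log_2K},\,2\sqrt{\log_2K})$. Then $k\sim\log_2K$. Take $n$ hubs with $K$ half-edges each and $nK/k$ peripheral vertices with $k$ half-edges each, where $k$ divides $n$ and $n\to\infty$. Match the two sets of half-edges uniformly at random.

For a set $B$ of hubs, let $\Lambda(B)$ be the set of peripheral vertices with no neighbor in $B$. Suppose $|B|\ge(\frac12-\frac1k)n$. Any $x$ given peripheral vertices lie in $\Lambda(B)$ with probability at most $(\frac12+\frac1k)^{kx}\le(e^22^{-k})^x$. With $\gamma=(\ln k)^{-1/2}$ and $K$ large, it follows that
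$$\mathbb P\big(|\Lambda(B)|\ge\gamma n\big)\le\Big(\frac{e^3h}{\gamma k}\Big)^{\gamma n}\le4^{-n}.$$

The mean number of cycles shorter than $g$, including double edges, is bounded as $n\to\infty$. So some outcome has at most $\sqrt n$ such cycles, and has $|\Lambda(B)|<\gamma n$ for every $B$ as above. Delete one peripheral vertex from each short cycle. The resulting graph has girth at least $g$. Call a hub *intact* if it lost no neighbor. All but $k\sqrt n$ hubs are intact.

*Counting its mISs.* For any $B$, the set $\Lambda(B)$ together with all hubs that have no neighbor in $\Lambda(B)$ is a mIS containing $B$.

Choose $B$ uniformly. For an intact hub, consider the event that one of its $K$ neighbors has all its other $k-1$ hubs outside $B$. There are no 4-cycles, so this event has probability $1-(1-2^{1-k})^K\ge1-e^{-2h}$.

These events are decreasing in $B$. By Harris's inequality they all hold with probability at least $(1-e^{-2h})^n$. When they do, the mIS above agrees with $B$ on the intact hubs. Therefore
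$$Z(0)\ge2^{\,n-k\sqrt n}(1-e^{-2h})^n .$$

*Their size.* Every mIS equals $B\cup\Lambda(B)$, where $B$ is its set of hubs. By Hoeffding's inequality, at most $2^{n+1}e^{-2n/k^2}$ sets $B$ have $\big||B|-n/2\big|>n/k$. Since $e^{-2h}=o(k^{-2})$, these form a vanishing fraction of all mISs as $n\to\infty$.

Every other mIS has size at most $(\frac12+\frac1k+\gamma)n$. The graph has at least $nK/k$ vertices, so $\rho_0\le(1+o(1))\,k/(2K)$. $\Box$

**Proof of part C.** Let $I$ be a uniformly random mIS, and put $m=\mathbb E|I|$. A *private neighbor* of $v\in I$ is a vertex whose only neighbor in $I$ is $v$. For $j\ge1$, let $a_j$ be the mean number of vertices of $I$ with exactly $j$ private neighbors. Let $b_j$ be the mean number of vertices with $X_v=j$.

If $v\in I$ has $j\ge1$ private neighbors, replace $v$ by all of them. There are no triangles, so the result is a mIS, and it has $X_v=j$. For fixed $v$ this map is injective. Thus $a_j\le b_j$.

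We also have $b_1=\sum_jja_j$, $\sum_jb_j=N-m$ and $\sum_jjb_j\le Km$. Therefore
$$2(N-m)=\sum_jjb_j+b_1-\sum_{j\ge3}(j-2)b_j\le Km+\sum_j\min\{j,2\}\,a_j\le(K+2)m.$$
This gives $\rho_0\ge2/(K+4)$.

The mISs of the crown are its two sides and the $K+1$ pairs of the removed matching. Their mean density is $2/(K+3)$. $\Box$

**Proof of part D.** Every mIS has density at least $1/(K+1)$. The star with $K$ leaves has two mISs, of sizes $1$ and $K$. For fixed $\mu>0$ its mean density is $(1+o(1))/K$. $\Box$

## Appendix D: Proof of the results of Section V

In this appendix $L=\ln K$ and $K$ is large.

### 1. A random construction

**Proof of Proposition 4.** We construct a random mIS $I$ with
$$H(I)\ge\left(\tfrac12-o(1)\right)NL^2/K,\qquad\mathbb E|I|=O(NL/K).\tag{8}$$
The first claim then follows from the variational inequality $\ln Z(\mu)\ge H(I)-\mu\,\mathbb E|I|$.

*Parameters.* Start from $D_0=d_0=K$ and set
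$$\delta_j=D_j^{-1/10},\qquad\eta_j=D_j^{-1/3},\qquad p_j=\delta_j/D_j,\qquad q_j=1-\delta_j-p_j,$$
$$D_{j+1}=(1+\eta_j)q_jD_j,\qquad d_{j+1}=(1-\eta_j)q_jd_j .$$
Stop at the first index $\tau$ with $D_\tau<L$.

We have $D_{j+1}/D_j=1-\delta_j+O(\delta_j^2)$. Telescoping $D_j^{-a}$ gives $\sum_{i<j}\delta_iD_i^{-a}=O(D_j^{-a})$ for each fixed $a>0$. The cases $a=1/10$ and $a=7/30$ give
$$\sum_{j<\tau}\delta_j^2=o(1),\qquad(1-\delta_j)D_j\le d_j\le D_j .$$
Telescoping $\ln D_j$ and $\ln^2D_j$ gives $\sum_{j<\tau}\delta_j\sim L$ and $\sum_{j<\tau}\delta_j\ln D_j\sim L^2/2$.

*The rounds.* Round $j$ starts with a set $A_j$ of active vertices, which induces a graph of maximum degree at most $D_j$. Initially every vertex is active.

1. Pick each active vertex independently with probability $p_j$. Accept the picked vertices that have no picked neighbor.
2. An active vertex *survives* if neither it nor a neighbor is picked and an independent coin succeeds. Choose the bias of the coin so that the survival probability is exactly $q_j$. This is possible because $q_j=1-(D_j+1)p_j$.
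3. Discard the survivors that have more than $D_{j+1}$ surviving neighbors. The other survivors form $A_{j+1}$.

The vertices accepted in rounds $j<\tau$ form an independent set. Extend it to a mIS $I$ by any fixed rule.

Condition on the past and on a vertex $v$ not being picked. The girth is at least 5, so the active neighbors of $v$ survive independently, with probabilities between $q_j$ and $q_j/(1-p_j)$. By Chernoff's bound, an active vertex is discarded in step 3 with probability at most $\exp(-\Omega(D_j^{1/3}))\le D_j^{-4}$. Hence, uniformly in $j$,
$$\mathbb E|A_j|\sim ND_j/K,\qquad m_j:=p_j\,\mathbb E|A_j|\sim\delta_jN/K .$$

*The size of $I$.* Let $U_0$ be the set of all vertices. Call $v\in U_j$ *lost* if it has fewer than $d_{j+1}$ neighbors in $A_{j+1}$. Let $U_{j+1}$ consist of the vertices of $U_j$ that are not lost and have no neighbor accepted in round $j$.

For $v\in U_j$, fix $\lceil d_j\rceil$ of its active neighbors. The vertex $v$ can be lost only if it is picked, if too few of these neighbors survive, or if one of them is discarded. By Chernoff's bound again, this has probability at most $p_j+O(D_j^{-3})\le2p_j$.

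With probability at least $d_jp_j(1-2\delta_j)\ge\delta_j-3\delta_j^2$, exactly one of the fixed neighbors is picked and it is accepted. It follows that $\mathbb E|U_j|\le(1+o(1))ND_j/K$.

A vertex of $I$ has no accepted neighbor, so it is either lost in some round or belongs to $U_\tau$. Thus
$$\mathbb E|I|\le\sum_{j<\tau}2p_j\,\mathbb E|U_j|+\mathbb E|U_\tau|=O(NL/K).$$

*The entropy of $I$.* By the chain rule, the sequence of picked sets has entropy at least $\sum_jm_j\ln(D_j/\delta_j)$. We bound its conditional entropy given $I$ by means of (1).

The set accepted in round $j$ lies in $I$ and has mean size at most $m_j$. It costs at most $m_j[\ln(1/\delta_j)+O(\ln L)]$. The set picked but not accepted has mean size at most $\delta_jm_j$, and costs $O(\delta_jm_jL)$. Subtracting,
$$H(I)\ge\sum_{j<\tau}m_j\big[\ln D_j-O(\ln L)-O(\delta_jL)\big]=\left(\tfrac12-o(1)\right)NL^2/K .$$
This proves (8).

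*The density bounds.* Let $\mu\ge0$. The entropy of the Gibbs measure is at least $\ln Z(\mu)$. By Proposition 1 and concavity, it is at most
$$\ln N+N\rho_\mu\left[\left(\tfrac45+\varepsilon\right)\ln(1/\rho_\mu)+\ln C\right].$$
Replacing $G$ by many disjoint copies removes the term $\ln N$. Comparison with the first claim gives $\rho_\mu\ge(5/8-o(1))L/K$.

For $\mu<0$, use $\rho_\mu\ge\rho_0$. For girth at least 7, compare the first claim with Proposition 2B instead. $\Box$

### 2. Annealed bounds

**Proof of Proposition 5.** We use the pairing model. For fixed $K$ and $g$, it produces a simple graph of girth at least $g$ with probability bounded away from zero as $N\to\infty$ [19].

Fix $M$ vertices and expose the partners of their $KM$ half-edges one at a time. The vertices are independent with probability at most
$$\prod_{i=0}^{KM-1}\Big(1-\frac i{KN}\Big)\le2e^{-KM^2/(2N)}.$$

Put $x=KM/N$. Then $\binom NM\le\exp[(N/K)(xL+1)]$. Take $N$ so large that $2N^3\le e^{N/K}$. By Markov's inequality, with probability at least $1-1/N$, every $M$ satisfies
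$$\mathcal N_Me^{-\mu M}\le\frac1N\exp\left[\frac NK\left(2+\frac{(L-\mu)^2}2-\frac{(x-L+\mu)^2}2\right)\right].\tag{9}$$
This event does not depend on $\mu$, and its probability still tends to 1 after conditioning on the girth.

Summing (9) over $M$ matches the lower bound of Proposition 4. This gives the estimates for $Z(\mu)$ and $s$.

For each fixed $\varepsilon>0$ and large $K$, the same two bounds show that $|x-L+\mu|>\varepsilon L$ has Gibbs probability at most $\exp[-\varepsilon^2NL^2/(4K)]$. This is $o(1/K)$ and is also less than $1/N$. Hence $\rho_\mu\sim L/K$.

Finally, at $\mu=0$ the most likely size $M$ has probability at least $1/N$. It therefore satisfies $x\sim L$, and $\ln\mathcal N_M\sim NL^2/(2K)\sim\frac12M\ln(N/M)$. $\Box$
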